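\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AULC}{\mathrm{AULC}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\HT}{$\text{MT}_{\text{HT}}$}
\newcommand{\TU}{$\text{MT}_{\text{TUNED}}$}
\newcommand{\RB}{$\text{MT}_{\text{RB}}$}

\title{The Worst-Case Price of Making Learners Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner can be judged by the area under its learning curve (AULC) and by how often its error goes up. We determine the worst-case trade-off between the two, up to constant factors, for binary classification with i.i.d.\ data. Suppose that on average $v$ non-monotone decisions are allowed in a run of $n$ examples, where $n$ is large and $e^{-n}\le v\le cn$. Then the smallest increase in AULC that can be guaranteed relative to an arbitrary base learner is of order $(\ln(1+n/v^3)/n)^{1/3}$. A tuned holdout procedure attains this rate. The lower bound holds for every learner, including those that know the base learner, cross-validate it, or return arbitrary randomized classifiers. If only the expected curve must be monotone and randomized classifiers are allowed, the price lies between $n^{-1/3}$ and $(\ln n/n)^{1/3}$.
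\end{abstract}

\section{Introduction}

Retraining a classifier on a larger sample can make it worse, as the peaking and dipping phenomena show \cite{duin,dipping}. Viering, Mey and Loog \cite{vml} proposed to wrap the learner in a procedure that deploys a new model only after validating it. They scored wrappers by two numbers: the area under the learning curve (AULC) and the fraction of non-monotone decisions. They noted that the two can conflict, and a later review asks whether monotonicity must always be paid for with speed \cite[Section 6.8]{review}.

It is by now known that monotone learners exist. Mhammedi \cite{mhammedi} obtains monotone individual curves with high probability, with risk bounds that contain a complexity term for the base learner. Pestov \cite{pestov} gives a universally consistent rule with a monotone expected curve, which settles a problem of \cite{dgl}. Bousquet et al.\ \cite{bousquet} make the expected curve of any classification rule monotone. With $n$ examples, their wrapper is within $O(\sqrt{\ln n/n})$ of the base learner at some sample size between $n/30-1$ and $n$. Such a guarantee does not force the difference in AULC to vanish. Patil et al.\ \cite{patil} give up only a vanishing fraction of the data, but their monotonicity is asymptotic.

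How much AULC does monotonicity really cost? We show that with a budget of $v$ non-monotone decisions in $n$ rounds, the worst-case price in binary classification is of order
\begin{equation}\label{eq:Delta}
\Delta(n,v)=\left(\frac{\ln(1+n/v^3)}{n}\right)^{1/3},
\end{equation}
for large $n$ and $e^{-n}\le v\le cn$. In particular, an individual curve that is monotone with probability $0.95$ costs $(\ln n/n)^{1/3}$. This is polynomially more than the accuracy $n^{-1/2}$ with which the error of a fixed model can be measured.

Our main contribution is the lower bound. It is easy to see why a holdout set leads to a cube root: waiting for $L$ validation examples costs $L/n$, and leaves an uncertainty of $L^{-1/2}$. But a learner need not wait. It could cross-validate, combine models, or ignore the base learner altogether. We construct a naive Bayes problem on which nothing improves the order \eqref{eq:Delta}. Known limits on validation concern black-box tests \cite{luo} or $k$-fold estimates \cite{nachum}, whereas ours places no restriction on the method.

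Section \ref{sec:setting} defines the price of monotonicity and Section \ref{sec:alg} describes two wrappers. Section \ref{sec:theory} proves their guarantees and the matching lower bound. Section \ref{sec:disc} discusses the consequences and what remains open.

\section{The Setting and the Price of Monotonicity}\label{sec:setting}

Examples are drawn i.i.d.\ from a distribution $P$ on $\mathcal X\times\{-1,1\}$, one per round, and $S_t$ denotes the first $t$ of them. A classifier is a measurable function $h:\mathcal X\to[-1,1]$. It predicts $+1$ with probability $(1+h(x))/2$, so ordinary classifiers are those with values $\pm1$. Its \emph{edge} and its error rate are
\[
a(h)=\E_P[Yh(X)],\qquad \epsilon(h)=\tfrac12(1-a(h)).
\]

A learner $M$ returns in round $t$ a classifier $M_t$ that depends on $S_t$ and on an independent random seed. We write $A$ for the base learner and $h_t=A(S_t)$ for its models. As in \cite{vml}, a run of $n$ rounds is summarized by
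\[
\AULC_n(M)=\frac1n\sum_{t=1}^n\epsilon(M_t),\qquad
V_n=\#\{2\le t\le n:\epsilon(M_t)>\epsilon(M_{t-1})\}.
\]
The individual curve is monotone if $V_n=0$. The expected curve is monotone if $\E\,\epsilon(M_t)$ is non-increasing in $t$. The \emph{excess} of $M$ is
\[
\mathcal E_n(M,A,P)=\E[\AULC_n(M)-\AULC_n(A)].
\]

\begin{definition}[Price of monotonicity]
Let $\Pi(n,v)=\sup_{\mathcal X,A}\inf_M\sup_P\mathcal E_n(M,A,P)$, where $M$ ranges over all learners with $\E V_n\le v$ under every $P$.
\end{definition}

The learner $M$ is chosen after $A$, so it may use $A$ in any way. For $v<1$ the constraint implies that the individual curve is monotone with probability at least $1-v$.

We abbreviate $\Lambda=\ln(1+n/v^3)$ and $\Delta=\Delta(n,v)$, so that $n\Delta^3=\Lambda$. Both the upper and the lower bound use
\begin{equation}\label{eq:id}
e^{\Lambda/6}\le\frac1{v\Delta}=\Big(\frac{e^\Lambda-1}{\Lambda}\Big)^{1/3}\le e^{\Lambda/3}.
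\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Algorithms}\label{sec:alg}

Both wrappers treat $A$ as a black box. They validate a model on the examples that arrive after it was trained, and these examples later join the training set. The first wrapper covers the whole trade-off for a known $n$. The second needs no horizon and makes the individual and the expected curve monotone together.

\subsection{\TU: Monotone Tuned Holdout}

Algorithm \ref{alg:tuned} is the wrapper \HT{} of \cite{vml} with a threshold test, a specific batch size and a random starting round. The random start prevents $A$ from being bad at exactly those sample sizes at which it is called. If the budget $v$ is large, the test is dropped.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{base learner $A$, rounds $n$, budget $v$}
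Set $(L,\gamma)=(\lceil n\Delta\rceil,\Delta)$ if $v<n^{1/3}$, and $(L,\gamma)=(\lceil n/v\rceil,-\infty)$ otherwise\;
Draw $\tau$ uniformly from $\{1,\dots,L\}$ and let $f$ be any fixed classifier\;
\For{$t=1,\dots,n$}{
\If{$t\in\{\tau+L,\tau+2L,\dots\}$}{
$\hat D\leftarrow$ error of $f$ minus error of $h_{t-L}$, both on examples $t-L+1,\dots,t$\;
\lIf{$\hat D\ge\gamma$}{$f\leftarrow h_{t-L}$}
}
Return $f$ in round $t$\;
}
\caption{\TU}\label{alg:tuned}
\end{algorithm}

\subsection{\RB: Monotone Rebound}

A test sometimes accepts a worse model, and this can raise the expected curve. Algorithm \ref{alg:rb} compensates: after a rejection, it occasionally takes a small step \emph{away} from the candidate. The step is calibrated so that the average movement is zero when the two models are tied. Updates that help on average in every environment go back to learning automata \cite{automata}. To make room for the step we mix each candidate with a little label noise, a device that is used in \cite{bousquet}.

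For $\alpha\in(0,\frac12]$ let
\[
\beta_k=\frac{\alpha}{k(k+1)},\qquad r_k=\frac{2\alpha}{k+1},\qquad
L_k=\lceil4k^2\ln(1/\beta_k)\rceil,\qquad n_k=L_1+\dots+L_k,
\]
with $n_0=0$. Batch $k$ consists of examples $n_{k-1}+1,\dots,n_k$. Let $z_k$ be the probability that the average of $L_k$ fair signs is at least $1/k$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{base learner $A$, level $\alpha$}
$f_0\leftarrow0$. Return $f_k$ in the rounds $n_k\le t<n_{k+1}$, computed as follows\;
\For{$k=1,2,\dots$}{
$\hat g\leftarrow$ the model among $h_1,\dots,h_{n_{k-2}}$ with least error on batch $k-1$ (or $0$ if $k\le2$)\;
$g_k\leftarrow(1-r_k)\hat g$\;
For each $(x,y)$ in batch $k$, draw a sign with mean $y(g_k(x)-f_{k-1}(x))/2$\;
\eIf{the average sign is at least $1/k$}{$f_k\leftarrow g_k$\;}{
With probability $\frac{z_k}{(1-z_k)\beta_k}$ set $f_k\leftarrow f_{k-1}-\beta_k(g_k-f_{k-1})$, otherwise $f_k\leftarrow f_{k-1}$\;}
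}
\caption{\RB}\label{alg:rb}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first analyze the wrappers, using Hoeffding's inequality \cite{hoeffding}. We then build the hard problem and prove the lower bound.

\subsection{Guarantees for the Wrappers}

\begin{theorem}\label{thm:tuned}
Let $n\ge2$ and $0<v\le n$. For all $A$ and $P$, \TU{} satisfies $\E V_n\le v$ and $\mathcal E_n\le7\Delta(n,v)$.
\end{theorem}
\begin{proof}
Each $m\le n$ belongs to $\{\tau,\tau+L,\dots\}$ with probability $1/L$. So on average at most $n/L$ comparisons are made. Suppose that, given $\tau$, the model returned after the comparison with $h_m$ has expected error at most $\E\,\epsilon(h_m)+b$, where $b\ge0$. At most $2L$ rounds precede the first comparison, and each comparison governs at most $L$ rounds. Averaging over $\tau$ gives $\mathcal E_n\le 2L/n+b$.

If $v\ge n^{1/3}$, then $\E V_n\le n/L\le v$ and we can take $b=0$. Since $\ln(1+x)\ge x\ln2$ on $[0,1]$, we get $\mathcal E_n\le4/v\le5\Delta$.

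Now let $v<n^{1/3}$, so that $\Lambda>\ln2$. The two models in a comparison are fixed before its $L$ examples arrive. Thus $\hat D$ is an average of conditionally i.i.d.\ variables in $[-1,1]$ with mean $D=\epsilon(f)-\epsilon(h_m)$. A worse model is accepted with probability at most $e^{-L\Delta^2/2}\le e^{-\Lambda/2}$. By \eqref{eq:id}, $\E V_n\le e^{-\Lambda/2}/\Delta\le v$. After a rejection, $D\le\Delta+|D-\hat D|$. We can therefore take $b=\Delta+L^{-1/2}\le\Delta+\Delta/\sqrt\Lambda\le3\Delta$. Finally, $2L/n\le4\Delta$.
\end{proof}

The second wrapper even competes with the best model trained so far. Let $\epsilon^*_t=\min_{m\le t}\epsilon(h_m)$, and put $\epsilon_t^*=1$ for $t\le0$.

\begin{theorem}\label{thm:rb}
Let $\alpha\in(0,\frac12]$ and let $M$ be \RB, which returns randomized classifiers. For all $A$ and $P$ its expected curve is monotone. Moreover, for all $n$ we have $\E V_n\le\alpha$ and
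\[
\E\,\AULC_n(M)\le\frac1n\sum_{t=1}^n\E\,\epsilon^*_t+C\Big(\frac{\ln(n/\alpha)}n\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
Hoeffding's inequality gives $z_k\le\beta_k^2$, so the rebound probability is at most one. Since $r_{k-1}-r_k=2\beta_k$, induction gives $|f_k|\le1-r_k$. Hence every $f_k$ is a classifier.

Condition on everything before batch $k$. The signs are then i.i.d.\ with mean $D=\epsilon(f_{k-1})-\epsilon(g_k)$. The acceptance probability $z$ is non-decreasing in $D$ and equals $z_k$ at $D=0$. Write $f_k=f_{k-1}+w(g_k-f_{k-1})$. Then
\[
\epsilon(f_k)=\epsilon(f_{k-1})-wD,\qquad \E w=z-\frac{(1-z)z_k}{1-z_k}=\frac{z-z_k}{1-z_k}.
\]
So $D\,\E w\ge0$, and the expected curve is monotone. If $D<0$, the error rises with probability $z\le z_k\le\beta_k$. If $D>0$, it rises only after a rebound, which has probability at most $z_k/\beta_k\le\beta_k$. Thus $\E V_n\le\sum_k\beta_k=\alpha$.

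Let $k\ge3$. The maximal form of Hoeffding's inequality gives
\[
\E\,\epsilon(g_k)\le\E\,\epsilon^*_{n_{k-2}}+\sqrt{2\ln(2n_{k-2})/L_{k-1}}+r_k/2 .
\]
After a rejection we have $\epsilon(f_k)\le\epsilon(g_k)+D+\beta_k$, and $D$ is at most $1/k$ plus the absolute deviation of the average sign from $D$. This deviation has mean at most $L_k^{-1/2}$. Together these bounds give $\E\,\epsilon(f_k)\le\E\,\epsilon^*_{n_{k-2}}+C/k$.

Let $n_j\le n<n_{j+1}$. If $j=0$, then $n\le C\ln(1/\alpha)$ and the claim is trivial, so let $j\ge1$. A round $t\le n$ that uses $f_k$ satisfies $t-3L_{j+1}\le n_{k-2}$ if $k\ge3$, and $t-3L_{j+1}\le0$ if $k\le2$. As $\epsilon_t^*$ is non-increasing,
\[
\sum_{t=1}^n\E[\epsilon(M_t)-\epsilon_t^*]\le3L_{j+1}+C\sum_{k=1}^jL_{k+1}/k\le CL_{j+1}.
\]
We have $jL_{j+1}\le Cn_j\le Cn$ and $L_{j+1}\le Cj^2\ln(n/\alpha)$. Hence $L_{j+1}^3\le Cn^2\ln(n/\alpha)$.
\end{proof}

\subsection{A Problem with Many Unreliable Features}

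The problem has integer parameters $K\ge1$, $L\ge100$ and $B\ge11$. Put
\[
\delta=\frac1{100K},\qquad q=1-e^{-1/L},\qquad q'=\frac q{1-q},\qquad\eta=e^{-B/2}.
\]
Then $\frac1{2L}\le q\le\frac1L$ and $\eta\le\frac1{200}$.

\paragraph{The distributions.} The label has mean $\E Y=\delta$. Each feature is $X_i=YW_i$, where the \emph{votes} $W_i\in\{-1,0,1\}$ are independent of each other and of $Y$. A feature \emph{fires} if $W_i\ne0$, and is \emph{wrong} if $W_i=-1$. There are two kinds of features.
\begin{itemize}
\item An \emph{ordinary} feature has $\Pr(W_i=1)=\Pr(W_i=-1)=q$. It is independent of the label.
\item A \emph{reliable} feature has this law conditioned on $W_i\neq-1$. It fires with probability $q'$ and is never wrong.
\end{itemize}

\paragraph{The prior.} There are $K$ groups, and group $k$ has $N_k=\lceil e^{2Bk}/q\rceil$ features. Independently, each group is switched \emph{on} with probability $9/10$, and \emph{off} otherwise. If it is off, all its features are ordinary. If it is on, each is reliable independently with probability $\rho_k=\delta/(qN_k)$. Let $\theta_k$ record the switch and the reliable features of group $k$, and let $R_k$ be their number. Note that $q'\,\E R_k\le\delta$.

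Let $\mathcal P$ be the resulting finite family of distributions. From now on, $\E$ and $\Pr$ include the draw of $\theta=(\theta_1,\dots,\theta_K)$. The base learner $A$ is the Bayes rule for this prior: $h_t$ is a $\pm1$-valued classifier that maximizes $\E[a(h)\mid S_t]$. Every learner $M$ therefore has
\[
\reg_t:=\E[a(h_t)-a(M_t)]\ge0,\qquad \E\,\mathcal E_n(M,A,P)=\frac1{2n}\sum_{t=1}^n\reg_t .
\]

\paragraph{The idea.} A feature \emph{survives} round $t$ if it has not been wrong on $S_t$. The following quantity measures how much of the input space the surviving ordinary features of group $k$ cover:
\[
\kappa_k(t)=qN_k(1-q)^t,\qquad e^{2Bk-t/L}\le\kappa_k(t)\le2e^{2Bk-t/L}.
\]
Around round $2BkL$ the survivors become few enough to be worth following. If the group is on, following them gains an edge of order $\delta$. If it is off, following them loses an edge of the same order, because they overrule the majority class. At that moment there are about $L$ survivors, give or take $\sqrt L$, and about $\delta L$ of them are reliable if the group is on. So the entire sample carries only about $L\delta^2$ nats of evidence on the switch. This dilemma recurs $K$ times. Discarding refuted features is the elimination method of \cite{valiant}, which is also familiar from group testing \cite{group}.

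\paragraph{Notation.} Let $P_k$ be the distribution obtained from $P$ by making all features in the groups after $k$ ordinary. Thus $P_K=P$. We write $P_k\varphi$ for the mean of a function $\varphi(x,y)$, and $a_k$ for the edge under $P_k$. Order the features by group. Let $h_k^*$ copy the first reliable feature of groups $1,\dots,k$ that fires, and predict $+1$ if there is none. It is optimal for $P_k$, and its edge is
\[
\ell_k=1-(1-\delta)(1-q')^{R_1+\dots+R_k}.
\]
Under $P_k$, the conditional mean $m(x)$ of the label has sign $h_k^*(x)$, and $|m(x)|\in\{\delta,1\}$. The \emph{deficit} of a classifier $h$ therefore satisfies
\begin{equation}\label{eq:def}
d_k(h):=\ell_k-a_k(h)=P_k\big(|m|\,|h-h^*_k|\big)\ge\tfrac\delta2P_k(h-h_k^*)^2 .
\end{equation}

Let $J_k=\ell_k-\ell_{k-1}$ be the gain that group $k$ offers. We have $\E(1-q')^{R_1+\dots+R_{k-1}}\ge1-K\delta=0.99$, and $\E[1-(1-q')^{R_k}]\ge0.9(1-e^{-\delta})$. Also $0\le J_k\le q'R_k$ and $\E R_k^2\le0.9(\delta^2/q^2+\delta/q)$. Hence
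\begin{equation}\label{eq:J}
\E J_k\ge0.87\,\delta,\qquad\text{and}\qquad \E J_k^2\le\delta^2\ \text{ if }L\delta\ge20 .
\end{equation}

The first lemma limits the effect that a group can have while its reliable features are hidden among the survivors.

\begin{lemma}\label{lem:hidden}
Let $\mathcal G$ be the $\sigma$-field generated by $S_t$, the seed, $\theta_1,\dots,\theta_{k-1}$ and the switch of group $k$. There is a function $\Xi_k(t)\ge0$ of $S_t$ such that, for every function $\varphi(x,y)$ chosen $\mathcal G$-measurably,
\[
\E\big[\,|P_k\varphi-P_{k-1}\varphi|\;\big|\;\mathcal G\big]\le\one\{k\text{ is on}\}\;\Xi_k(t)\,(P_{k-1}\varphi^2)^{1/2}.
\]
It satisfies $\E\,\Xi_k(t)^2\le10\delta^2/\kappa_k(t)$. If $e^{-7}\le\kappa_k(t)\le2e^{-6}$, then also $\E\,\Xi_k(t)^4\le C\delta^4$.
\end{lemma}
\begin{proof}
We drop the index $k$ from $N,\rho,R,\kappa$ and $\Xi$. If the group is off, then $P_k=P_{k-1}$, so suppose it is on. Each feature survives with probability $\pi=\rho+(1-\rho)(1-q)^t$. Let $U$ be the number of survivors. Every vote history without a wrong vote has the same likelihood ratio $(1-q)^{-t}$ in favor of reliability. So, given $\mathcal G$, the survivors are reliable independently with probability
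\[
p=\rho/\pi\le\rho(1-q)^{-t}=\delta/\kappa ,
\]
and the other features of the group are ordinary.

Condition also on $R$. We pass from $P_{k-1}$ to $P_k$ by converting the $R$ reliable features one at a time, in random order. Let $Q$ be the distribution after $i<R$ conversions. Converting feature $j$ next multiplies the density by $1+\xi_j$, where
\[
\xi_j=\frac{\one\{W_j\ne-1\}}{1-q}-1 .
\]
Under $Q$, the $\xi_j$ of the unconverted features are independent, with mean $0$ and variance $q'$. Bessel's inequality gives
\[
\sum_j\big(Q(\varphi\xi_j)\big)^2\le q'\,Q\varphi^2\le q'(1-q)^{-i}P_{k-1}\varphi^2 .
\]
The next feature is uniform among the $U-i$ remaining survivors, and $(1-q)^{-1/2}\le1+q$. So the expected absolute change in the mean of $\varphi$ at this step is at most
\[
\sqrt{q'/(U-i)}\,(1+q)^i\,(P_{k-1}\varphi^2)^{1/2}.
\]
Now $\sum_{i<R}(U-i)^{-1/2}\le2R/\sqrt U$ for $U\ge1$, and $\E[R(1+q)^{R-1}\mid\mathcal G]=Up(1+pq)^{U-1}$. The first claim thus holds with
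\[
\Xi=3p\sqrt{qU}\,e^{pqU}.
\]

The count $U$ is $\mathrm{Binomial}(N,\pi)$ if the group is on, and stochastically smaller if it is off. Using $N\pi pq=\delta$ and $e^{2pq}-1\le3pq$, we get $\E[Ue^{2pqU}]\le N\pi e^{2q+3\delta}$. Hence $\E\,\Xi^2\le9e^{0.05}p\delta\le10\delta^2/\kappa$. In the stated range of $\kappa$ we have $\Xi\le3e^7\delta\,e^{2qU}$, and $\E e^{8qU}\le e^{9qN\pi}\le e^{9(\delta+\kappa)}\le2$. This bounds the fourth moment.
\end{proof}

We sum the lemma over the later groups. Let $\Gamma_k(t)=\sum_{j>k}\Xi_j(t)$. If $\varphi$ is determined by $S_t$ and the seed, then
\begin{equation}\label{eq:later}
\E\big[\,|P\varphi-P_k\varphi|\;\big|\;S_t,\text{seed},\theta_1,\dots,\theta_k\big]\le\Gamma_k(t)\sup|\varphi| .
\end{equation}
For $t/L\le2Bk+B$ we moreover have
\begin{equation}\label{eq:Gamma}
\E\,\Gamma_k(t)\le\sqrt{10}\,\delta\sum_{i\ge1}e^{B/2-Bi}\le4\eta\delta .
\end{equation}

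The second lemma says that a learner with small regret must use each group soon after it becomes useful.

\begin{lemma}\label{lem:deficit}
Let $0\le k\le K$ and $t/L=2Bk+x$ with $0\le x\le B$. Every learner satisfies
\[
\E\,d_k(M_t)\le\reg_t+9\delta e^{-x}+4\eta\delta .
\]
\end{lemma}
\begin{proof}
Let $g$ copy the first surviving feature of groups $1,\dots,k$ that fires, and predict $+1$ if there is none. Let $O_i$ be the number of ordinary survivors in group $i$, so that $q\,\E[O_i\mid\theta]\le\kappa_i(t)$.

There are two ways in which $g$ can differ from $h_k^*$. Where $|m|=\delta$, some ordinary survivor must take the value $-1$. Where $|m|=1$, a reliable feature of some group $j\le k$ must fire while an ordinary survivor of a group $i\le j$ is wrong. By \eqref{eq:def},
\[
d_k(g)\le2\delta\sum_{i\le k}qO_i+2\sum_{i\le j\le k}q'R_j\,qO_i .
\]
Taking expectations gives $\E\,d_k(g)\le2\delta\sum_{i\le k}(k-i+2)\kappa_i(t)\le9\delta e^{-x}$.

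The classifier $g$ ignores the later groups, so $a(g)=a_k(g)$. It is computed from $S_t$, so $\E\,a(h_t)\ge\E\,a(g)$. Therefore $\E\,a(M_t)\ge\E\,\ell_k-9\delta e^{-x}-\reg_t$. On the other hand, \eqref{eq:later} and \eqref{eq:Gamma} give $\E\,a(M_t)\le\E\,a_k(M_t)+4\eta\delta$.
\end{proof}

\subsection{No Learner Does Better}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $e^{-n}\le v\le cn$, there are a finite input space, a finite family $\mathcal P$ of distributions and a deterministic base learner $A$ such that
\[
\max_{P\in\mathcal P}\mathcal E_n(M,A,P)\ge c\,\Delta(n,v)
\]
for every learner $M$ that satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] $\E V_n\le v$ under every $P\in\mathcal P$.
\item[(b)] $v\le\frac12$, and $V_n=0$ with probability at least $1-v$ under every $P\in\mathcal P$.
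\item[(c)] $v=n^{1/3}$, and the expected curve is monotone under every $P\in\mathcal P$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the problem above with
\[
K=\lceil C_0/\Delta\rceil,\qquad L=\lfloor n/(3BK)\rfloor .
\]
Step 1 produces an absolute constant $c_0\in(0,1)$ that does not depend on $B$, $K$ or $L$. Given $c_0$, we fix $B\ge11$ and $C_0$ such that
\begin{equation}\label{eq:const}
344\eta\le c_0^2,\qquad140\eta<c_0e^{-2/c_0},\qquad C_0^3\ge12/c_0,\qquad C_0>\tfrac{200}9e^{2/c_0}.
\end{equation}
In our range of $v$ we have $0.88\min\{1/v,n^{-1/3}\}\le\Delta\le2$. So for small $c$ and large $n_0$ we have $L\ge100$, and in case (b) also $L\delta\ge20$.

If $\sum_t\reg_t>\eta KL\delta/2$, then the excess, averaged over the prior, is at least $\eta L/(400n)\ge c\Delta$, and we are done. We assume the opposite and derive a contradiction.

Give group $k$ an early window and a late window of $L$ rounds each:
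\[
2Bk-B-1<s/L\le2Bk-B,\qquad 2Bk+6<t/L\le2Bk+7 .
\]
All windows are disjoint and lie within the run, and $\reg_t\ge0$. So at least $K/2$ groups have an early round $s=s_k$ and a late round $t=t_k$ with $\reg_s,\reg_t\le\eta\delta$. Call these groups \emph{good}. Their intervals $[s_k,t_k]$ are deterministic and disjoint. For a good group, Lemma \ref{lem:deficit} gives
\begin{equation}\label{eq:good}
\E\,d_{k-1}(M_s)\le6\eta\delta,\qquad\E\,d_k(M_t)\le\delta/20 .
\end{equation}
Below, $k$ is good, and ``on'' and ``off'' refer to group $k$.

\medskip\noindent\emph{Step 1: the learner bets that the group is on.}
Let $I$ be an indicator determined by $S_t$, the seed and $\theta_1,\dots,\theta_{k-1}$, and suppose that $\E[IJ_k]\ge\delta/10$. We claim that
\begin{equation}\label{eq:bet}
\Pr\big(I=1,\ \on,\ d_{k-1}(M_t)\ge c_0\delta\big)\ge c_0 .
\end{equation}
Put $u=d_{k-1}(M_t)/\delta$ and $\varphi(x,y)=y(M_t(x)-h^*_{k-1}(x))$. The classifier $h_{k-1}^*$ has the same edge under $P_k$ and $P_{k-1}$. Hence
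\[
P_k\varphi-P_{k-1}\varphi=a_k(M_t)-a_{k-1}(M_t)=J_k-d_k(M_t)+\delta u .
\]
By \eqref{eq:def}, $P_{k-1}\varphi^2\le2u$. Multiply the last display by $I$, take expectations, and apply Lemma \ref{lem:hidden} and \eqref{eq:good}. With $Z=\sqrt2\,\Xi_k(t)/\delta$ this gives
\[
\tfrac1{20}\le\E\big[I\,\one\{\on\}\,(Z\sqrt u-u)\big].
\]
The quantity $Z\sqrt u-u$ is at most $Z\sqrt{c_0}$ if $u<c_0$, and it is always at most $Z^2/4$. By the Cauchy--Schwarz inequality,
\[
\tfrac1{20}\le\sqrt{c_0}\,\E Z+\tfrac14(\E Z^4)^{1/2}\Pr(I=1,\ \on,\ u\ge c_0)^{1/2}.
\]
In the late window $e^{-7}\le\kappa_k(t)\le2e^{-6}$, so $\E Z^4$ is bounded by an absolute constant. Thus \eqref{eq:bet} holds for a small absolute $c_0$.

\medskip\noindent\emph{Step 2: the learner cannot rule out that the group is off.}
Consider the joint law of $S_t$, the seed and $\theta_1,\dots,\theta_{k-1}$, given on and given off. The two laws differ only in the votes of group $k$. These votes are independent across features, and independent of the labels, the seed and the other groups. For a single feature, the $\chi^2$-divergence of the on-law from the off-law is $\rho_k^2((1-q)^{-t}-1)$. So the Kullback--Leibler divergence of the joint laws is at most
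\[
N_k\rho_k^2(1-q)^{-t}=\frac{\delta^2}{q\,\kappa_k(t)}\le2e^7L\delta^2\le\frac n{K^3}\le\frac\Lambda{C_0^3}.
\]
Let $E$ be an event determined by these variables. By data processing, the divergence is at least $\Pr(E\mid\on)\ln(1/\Pr(E\mid\off))-\ln2$. If $\Pr(E\mid\on)>0$, it follows that
\begin{equation}\label{eq:change}
\Pr(E\mid\off)\ge\exp\Big(-\frac{1+\Lambda/C_0^3}{\Pr(E\mid\on)}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: lost bets are non-monotone decisions.}
In cases (a) and (b), define for the good groups, in increasing order,
\[
E_k=\Big\{I_k=1,\ \ d_{k-1}(M_t)\ge c_0\delta,\ \ d_{k-1}(M_s)\le\tfrac{c_0\delta}2,\ \ \Gamma_k(t)\le\tfrac{c_0\delta}{40}\Big\},\qquad G_k=E_k\cap\{\off\}.
\]
In case (a) we take $I_k=1$. In case (b), $I_k$ indicates that no earlier $G_j$ has occurred. In both cases, $I_k$ and $E_k$ are determined by $S_t$, the seed and $\theta_1,\dots,\theta_{k-1}$.

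On $G_k$ we have $P_k=P_{k-1}$, and so $a_k(M_s)-a_k(M_t)\ge c_0\delta/2$. Apply \eqref{eq:later} to $\varphi(x,y)=y(M_s(x)-M_t(x))$. On $G_k$ its right-hand side is at most $c_0\delta/20$. By Markov's inequality, given $G_k$, we have $a(M_s)>a(M_t)$ with probability at least $9/10$. In that event some round in $(s,t]$ is non-monotone.

The intervals are disjoint, and in case (b) the events $G_k$ are disjoint too. So $\frac9{10}\sum_k\Pr(G_k)$ is at most $\E V_n$ in case (a), and at most $\Pr(V_n\ge1)$ in case (b). In both cases,
\begin{equation}\label{eq:budget}
\tfrac9{10}\sum_k\Pr(G_k)\le v .
\end{equation}

\medskip\noindent\emph{Step 4: cases (a) and (b).}
We check that Step 1 applies to $I_k$. In case (a) this follows from \eqref{eq:J}. In case (b), \eqref{eq:budget} gives $\Pr(I_k=0)\le5/9$. Then \eqref{eq:J} and the Cauchy--Schwarz inequality give $\E[I_kJ_k]\ge(0.87-\sqrt{5/9})\delta\ge\delta/10$.

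By \eqref{eq:good}, \eqref{eq:Gamma} and Markov's inequality, the last two conditions in $E_k$ fail with total probability at most $172\eta/c_0\le c_0/2$. With \eqref{eq:bet} this gives $\Pr(E_k\mid\on)\ge c_0/2$. By \eqref{eq:change} and \eqref{eq:const},
\[
\Pr(G_k)\ge\tfrac1{10}\,e^{-2/c_0}\,e^{-\Lambda/6}.
\]
There are at least $K/2$ good groups, and $K\ge C_0ve^{\Lambda/6}$ by \eqref{eq:id}. So \eqref{eq:budget} yields $v\ge\frac9{200}C_0e^{-2/c_0}v>v$, a contradiction.

\medskip\noindent\emph{Step 5: case (c).}
Here $\Lambda=\ln2$. Take any good group. Step 1 with $I=1$ and \eqref{eq:change} give $\Pr(d_{k-1}(M_t)\ge c_0\delta\mid\off)\ge e^{-2/c_0}$. Conditioning on off multiplies the mean of a non-negative variable by at most $10$. So \eqref{eq:later}, \eqref{eq:Gamma} and \eqref{eq:good} give
\begin{align*}
\E[a(M_s)-a(M_t)\mid\off]&\ge\E[d_{k-1}(M_t)-d_{k-1}(M_s)-2\Gamma_k(t)\mid\off]\\
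&\ge(c_0e^{-2/c_0}-60\eta-80\eta)\,\delta>0 .
\end{align*}
Hence under some $P\in\mathcal P$ the expected error in round $t$ exceeds that in round $s<t$. This contradicts (c).
\end{proof}

Theorems \ref{thm:tuned} and \ref{thm:lower}(a) together determine the price.

\begin{corollary}
For $n\ge n_0$ and $e^{-n}\le v\le cn$,
\[
c\left(\frac{\ln(1+n/v^3)}n\right)^{1/3}\le\Pi(n,v)\le7\left(\frac{\ln(1+n/v^3)}n\right)^{1/3}.
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

\subsection{Choosing the Validation Size and the Test}

The trade-off has two regimes, which meet at $v=n^{1/3}$. Above this point the price is of order $1/v$. Validation is then of no use in the worst case, since retraining $v$ times without any test is optimal up to a constant. Below this point the budget matters only through a logarithm. For example, allowing $n^{1/4}$ non-monotone decisions saves only a constant factor over demanding a monotone curve with probability $0.95$.

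The experiments in \cite{vml} raised the question of how to set the validation size. For a curve that is monotone with probability $1-\alpha$, where $e^{-n}\le\alpha\le\frac12$, batches of size about $n^{2/3}\ln^{1/3}(n/\alpha)$ attain the optimal order. \RB{} reaches this size without knowing $n$. The same paper proposed combining the hypothesis test with cross-validation. That may help on particular data, but by Theorem \ref{thm:lower} it cannot improve the worst-case order.

\subsection{Individual and Expected Learning Curves}

Another question in \cite{vml} is how the two kinds of monotonicity are related. Measured by their cost, they are close. By Theorems \ref{thm:rb} and \ref{thm:lower}(b), once the individual curve must be monotone with high probability, a monotone expected curve costs only a further constant factor, provided that randomized classifiers are allowed. By Theorem \ref{thm:lower}(c), a monotone expected curve alone already costs $n^{-1/3}$. We do not know whether it also requires the factor $(\ln n)^{1/3}$.

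\subsection{General Remarks}

Our lower bound is a worst-case statement, and we have not optimized its constants. The hard problem depends on $n$ and $v$, and its number of features is exponential in $1/\Delta$. There is thus no conflict with \cite{mhammedi}, where the cost of monotonicity is absorbed by a complexity term. The base learner in our problem is not badly designed, however. It is the Bayes rule of a naive Bayes model, and its advantage comes from acting on evidence that cannot yet be confirmed.

A cube root also appears in the analysis of the Ladder \cite{ladder}, which likewise updates only after a clear improvement. There it arises from adaptive reuse of one holdout set, while here it arises from the delay in using new data. Feng \cite{feng} studies the cumulative risk of policies for approving model updates when the distribution drifts, a setting that we do not cover.

\section{Conclusion}

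We have determined, up to constants, how a small AULC and few non-monotone decisions trade off in the worst case for binary classification. The price of monotonicity vanishes with the sample size, but only at a cube-root rate. A tuned holdout wrapper attains this rate, and no learner can improve its order.

\end{document}
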